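# The Win Rate of a Fixed *Magic: The Gathering* Matchup Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known undecidability results for *Magic: The Gathering* begin from a prepared board position of unbounded size. We show that no preparation is needed. We give two 60-card decks, legal in the Legacy format, such that the probability that the first beats the second under optimal play, starting from the shuffle, is an uncomputable real number. Its digits are Turing equivalent to the Halting Problem. Here both decklists are known, there is no time limit, and one player maximises this probability while the other minimises it, so drawn and endless games are not wins. Nothing is assumed about the draws, and the players do not cooperate. If the first deck may be arbitrarily large, we also show that no algorithm can distinguish decks that win at least 90% of their games against a fixed opposing deck from decks that win at most 10%.

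## I. Introduction

*Magic: The Gathering* is a card game published by Wizards of the Coast in which each player brings a deck of their own design. A basic question about it concerns *matchups*: if two given decks are played correctly, how often does the first beat the second?

Churchill, Biderman and Herrick [4] proved that the outcome of a *Magic* position can encode the halting of a Turing machine. Their positions grow with the input, and are assembled by a player who has unlimited mana and could simply win instead. This leaves open whether undecidability has any bearing on a game in which both players compete from the first turn. We show that it does.

Let Alice play deck $A$ and go first, and let Bob play deck $B$. Both know the two lists, and there is no time limit. Write $W(\sigma,\tau)$ for the probability that Alice wins when the players use strategies $\sigma$ and $\tau$. Drawn and endless games are not wins. The *win rate* of the matchup is
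$$v(A,B)=\sup_\sigma\inf_\tau W(\sigma,\tau).$$

**Theorem 1.** *For the Legacy-legal 60-card decks $A$ and $B$ of Tables I and II, the win rate $v(A,B)$ is Turing equivalent to the Halting Problem. In particular, no algorithm lists its digits.*

Any one number can be approximated to a fixed accuracy. When Alice's deck varies, even that becomes impossible.

**Theorem 2.** *Let $B$ be the deck of Table II. No algorithm, given a Legacy decklist $A'$ of arbitrary size, accepts whenever $v(A',B)\ge 0.9$ and rejects whenever $v(A',B)\le 0.1$.*

### A. Previous Work

The search for an undecidable game that people really play goes back to Hearn and Demaine [6] and to Auger and Teytaud [2]. The latter argue that the optimal winning probability is the right object of study when information is hidden. It cannot be approximated for general partially observable games [2], [9], but in those results the game is itself the input.

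After [4], Biderman [3] showed that deciding whether a *Magic* position is winning is not arithmetical, and Yin and Churchill [14] embedded a programming language in the game. Nicolosi, Pisciotta and Bresolin [11] study whether a given strategy wins from a given position of *Yu-Gi-Oh!*, and obtain $\Pi^1_1$-completeness. Dalaklis and Fields [5] build a universal machine in *Riftbound*. Some of these problems have higher degree than the Halting Problem. In all of them, however, the position or the strategy is prescribed, and is not shown to occur in optimal play.

We borrow several ideas. Editing **Rotlung Reanimator** with **Artificial Evolution**, and storing numbers in toughness, come from [4] and the earlier work of Churchill described there. Our machine is a variant of the Waterfall Model of ais523 [1], to whom, as far as we know, the use of **Hungry Lynx** for this purpose is also due. The idea of a deck that deals Busy Beaver [12] amounts of damage, but cannot deal unbounded damage, comes from a long-running recreational challenge [10]. That challenge assumes perfect luck and an opponent whose deck does nothing.

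### B. Our Contribution

To our knowledge, Theorem 1 is the first example of a published game whose value is uncomputable from one ordinary starting position. There is no input: the whole Halting Problem is determined by a list of 120 cards. This degree is the largest possible for a computable game with finitely many options at each step (Lemma 1).

A simulation from a prepared position has to check one line of play. We have to control all of them. Alice's machine must work against an opponent who tries to disrupt it. No other use of her cards may give her unbounded damage once Bob's defences are in place. Finally, the situations in which the machine matters must arise even though neither player is trying to reach them.

### C. Overview

Section II fixes the model. Section III lists the decks and sketches the argument, and Section IV gives the proofs. Section V discusses consequences and the relation to tournament play.

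## II. Preliminaries

### A. The Game We Analyse

We consider a single game played with the cards and procedures of the *Comprehensive Rules* [13]. Shuffles are uniform and coins are fair. Players remember what they have seen and may randomise. Every action is carried out individually, without shortcuts, and a game that never ends is a draw. We omit conceding, which never helps either player. We use the following rules.

- Players start with 20 life and may take up to seven mulligans. Each mulligan reshuffles the deck and deals seven new cards, some of which go to the bottom of the library.
- Players draw one card per turn, except on Alice's first turn. They may play one land per turn, and discard down to seven cards at the end of their turn. They lose on reaching 0 life or drawing from an empty library.
- Among our cards, only instants can be cast while the stack is non-empty or during the opponent's turn.
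- When several abilities trigger together on Alice's turn, each player orders their own, and Bob's resolve first.
- A creature dies when the damage marked on it reaches its toughness. Damage is removed at the end of the turn, at the same moment as "until end of turn" effects expire.
- A creature that has lost its abilities can still be copied or have its text edited. The copied or edited abilities work once the effect removing them no longer applies.

### B. Approximating the Win Rate

A *step* is one decision (including passing priority), one shuffle or one coin flip, together with the automatic processing that follows. For the cards in this paper, each step has finitely many outcomes and these can be listed effectively. In particular, the only numbers a player chooses are bounded by their available mana. We do not need the conjecture of [4] that transitions are computable for all cards.

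Let $W_k(\sigma,\tau)$ be the probability that Alice wins within $k$ steps. Let $v_k$ be the value of the game with payoff $W_k$, and let $v$ be the win rate.

**Lemma 1.** *The numbers $v_k$ form a computable non-decreasing sequence of rationals with limit $v$. Bob has an optimal strategy, that is, a strategy $\tau$ with $W(\sigma,\tau)\le v$ for every $\sigma$.*

*Proof.* The truncated game is a finite zero-sum game with rational data. Linear programming gives $v_k$ and optimal strategies $\sigma_k,\tau_k$, which we extend arbitrarily to the whole game. Clearly $v_k\le v_{k+1}\le v$.

Bob's behavioural strategies form a countable product of finite-dimensional simplices, so some subsequence of $(\tau_k)$ converges to a strategy $\tau$. For $k\ge i$ we have $W_i(\sigma,\tau_k)\le W_k(\sigma,\tau_k)\le v_k$. Since $W_i$ is continuous, $W_i(\sigma,\tau)\le\lim_k v_k$. Letting $i\to\infty$ gives $W(\sigma,\tau)\le\lim_k v_k$ for all $\sigma$. Hence $v=\lim_k v_k$ and $\tau$ is optimal. ∎

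It follows that $v$ is computable from the Halting Problem.

### C. Register Machines

A register machine stores natural numbers. It has a halting label $h$ and labelled instructions of two kinds:

- an *increment* adds 1 to a register $r$ and goes to a label $u$;
- a *test* subtracts 1 from $r$ and goes to $u$ if $r$ is positive, and otherwise goes to a label $w$.

Korec [8] gave a universal machine $U$ with 8 registers and 22 such instructions; its program is reproduced in [7]. We use only its size and the fact that deciding whether $U$ halts from initial contents $x\in\mathbb N^8$ is equivalent to the Halting Problem.

## III. An Overview of the Construction

Tables I and II give the decks and paraphrase the card text. In costs, W, U, B, R and G denote white, blue, black, red and green mana.

**Table I. Alice's deck $A$**

| Card | Cost and type | Effect |
|---|---|---|
| 1 Rotlung Reanimator | 2B, 2/2 Zombie Cleric | Whenever it or another Cleric dies, create a 2/2 black Zombie. |
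| 1 Hungry Lynx | 1G, 2/2 Cat | Whenever a Rat dies, put a +1/+1 counter on each Cat you control. Your Cats have protection from Rats. At your end step, target opponent creates a 1/1 Rat with deathtouch. |
| 1 Last Laugh | 2BB, enchantment | Whenever another permanent is put into a graveyard from the battlefield, deal 1 damage to each creature and player. When there are no creatures, sacrifice it. |
| 1 Mirror March | 5R, enchantment | Whenever a nontoken creature enters under your control, flip coins until you lose a flip. For each win, create a copy with haste. Exile the copies at the next end step. |
| 1 Helix Pinnacle | G, enchantment | Shroud. X: put X counters on it. At your upkeep, win if it has at least 100. |
| 1 Urza's Armor | 6, artifact | Whenever a source would damage you, prevent 1 of that damage. |
| 1 Spellbook | 0, artifact | You have no maximum hand size. |
| 1 Croaking Counterpart | 1GU, sorcery | Create a copy of target non-Frog creature, except that it is a 1/1 green Frog. Flashback 3GU. |
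| 1 Twist Allegiance | 6R, sorcery | You and target opponent each gain control of the other's creatures until end of turn. They untap and gain haste. |
| 1 Eviscerate | 3B, sorcery | Destroy target creature. |
| 1 Stronghold Discipline | 2BB, sorcery | Each player loses 1 life for each creature they control. |
| 1 Artificial Evolution | U, instant | Replace one creature type by another (not Wall) in the text of target spell or permanent, indefinitely. |
| 2 Storm King's Thunder | XRRR, instant | When you next cast an instant or sorcery this turn, copy it X times. You may choose new targets. |
| 4 Progenitus, 4 Serra Avatar | creatures needing W | When discarded, each is shuffled back into the library. |
| 1 Gaea's Cradle | land | Adds G for each creature you control. |
| 5 each of Island, Swamp, Mountain, Forest | basic lands | Add U, B, R, G respectively. |
| 17 Wastes | basic land | Adds one colourless mana. |

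**Table II. Bob's deck $B$**

| Card | Cost and type | Effect |
|---|---|---|
| 1 Overwhelming Splendor | 6WW, Aura | Enchanted player's creatures lose all abilities and have base power and toughness 1/1. That player can activate only mana and loyalty abilities. |
| 1 Moat | 2WW, enchantment | Creatures without flying cannot attack. |
| 1 Urza's Armor | 6, artifact | As above. |
| 1 Beacon of Immortality | 5W, instant | Double target player's life total. Shuffle this card into its owner's library. |
| 56 Plains | basic land | Adds W. |

A player enchanted by **Overwhelming Splendor** is *cursed*. The eight copies of **Progenitus** and **Serra Avatar** are *anchors*. Alice has no white mana, so she cannot cast them. Her other fourteen nonland cards are her *spells*.

### A. The Lock

Bob's three permanents leave Alice one way to win. She must give him at least as many creatures as he has life, up to the effect of copying the spell, and cast **Stronghold Discipline**. Her creatures work only if she lends them to Bob, who then orders their triggers. She therefore cannot start a loop and stop it at a time of her choosing. She can, however, build a program and wait for it to halt.

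### B. Two Random Numbers

The size of program that Alice can afford depends on her coin flips for **Mirror March**. For a bounded number of flips her output is bounded, but the bound grows faster than any computable function.

The output she needs is also random. With positive probability she draws nothing but anchors for $t$ turns. Meanwhile Bob must keep casting **Beacon of Immortality** to avoid running out of cards, so his life total reaches roughly $2^t$.

### C. Reading the Win Rate

Suppose that $U$ halts on $x$ after a very long time. Then Alice has a chance of winning even after a very long delay, and this chance has a computable lower bound depending only on $x$. A truncated game that overlooks it must underestimate $v$ by a computable amount. Knowing $v$ accurately therefore tells us when to stop waiting for $U$.

## IV. The Full Construction

### A. Building the Machine

Fix an input $x$. We use the following *control types*:

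- a starting type $s$ and the halting label $h$;
- two types $q,q'$ for each increment with label $q$;
- five types $q,q',q'',q^+,q^0$ for each test with label $q$.

The *data types* are the eight registers and a flag $f$. Together these are the *working types*, and there are at most 121 of them. *Magic* has more than 200 creature types, so we may identify the working types with distinct creature types other than Cat, Rat, Cleric, Zombie, Frog and Wall.

We write integer vectors as formal sums of working types, so that register contents are $x=\sum_r x_r\,r$. Put $P=\sum_q q^+$ and $Z=\sum_q q^0$, summing over all tests. Table III assigns a vector $\delta_X$ to each working type $X\ne h$.

**Table III. The program**

| Role | $X$ | $\delta_X$ |
|---|---|---|
| Start at label $q_{\rm init}$ | $s$ | $2x-q_{\rm init}$ |
| Increment $r$, go to $u$ | $q$ | $2r-q'$ |
| | $q'$ | $-u$ |
| Test $r$, go to $u$ or $w$ | $q$ | $-q'-r$ |
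| | $q'$ | $-q''-r-f$ |
| | $q''$ | $-q^+-q^0-f$ |
| | $q^+$ | $-u-(Z-q^0)$ |
| | $q^0$ | $-w-(P-q^+)$ |
| Register | $r$ | $2f+P$ |
| Flag | $f$ | $Z$ |

Let $X$ be a working type, and let $Y\neq X$ be a working type or Frog. Taking $\delta_X(\text{Frog})=0$, define
$$a(X,Y)=\begin{cases}1+\delta_X(Y)&\text{if $X$ is a control type other than $h$,}\\ \delta_X(Y)&\text{if $X$ is a data type,}\\ 2&\text{if }X=h.\end{cases}$$
Set $a(X,X)=0$. All these numbers are non-negative.

The *machine for $x$* consists of the following creatures. Those in the first four items are tokens made by **Croaking Counterpart**, and all edits are made by **Artificial Evolution**.

1. For each working type $X$, a Reanimator edited to create an $X$ whenever an $X$ dies.
2. For each instruction label $q\ne h$, a Reanimator edited to create a Frog whenever a $q$ dies.
3. For each $X$ and $Y$, exactly $a(X,Y)$ Lynxes edited to put a counter on each $Y$ whenever an $X$ dies.
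4. For each working type $X$, a Lynx whose own type has been changed from Frog to $X$.
5. The original Reanimator, with Zombie changed to Frog, and the original Lynx, with Cat changed to Frog.

We also allow any number of unedited Frog copies of the Lynx. There is thus one creature of each working type, and every other creature is a Frog. As long as no Frog dies, only the death triggers in the first three items have any effect during the computation. Protection from a creature type does not stop **Eviscerate**, damage from **Last Laugh**, or the placing of counters.

Let $M(x)$ be the number of edits in this recipe. It is computable, and it is at least the number of tokens required.

### B. Running the Machine

**Lemma 2.** *Suppose that it is Alice's main phase, the stack is empty, Alice controls **Last Laugh** and **Urza's Armor**, and Bob is not cursed. Suppose that the creatures on the battlefield form an undamaged machine for $x$, controlled by Bob. Alice destroys the creature of type $s$ and then passes priority until the stack is empty.*

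*If $U$ halts on $x$ after $T$ instructions then, whatever Bob does, either Alice wins during this process or it ends with Bob controlling at least $T$ creatures.*

*Proof.* Alice takes no damage. Bob can affect the creatures only through the order of his triggers.

The *margin* of a creature is its toughness minus the damage marked on it. Let $e$ be the vector whose $Y$-coefficient is the margin of the creature of working type $Y$, minus 1. We give coefficient $-1$ to a creature that has just died. Initially $e=-s$.

After some creatures die, all of Bob's resulting triggers resolve, and these trigger nothing further. Then one **Last Laugh** trigger resolves. Call this a *round*. Each death supplies a **Last Laugh** trigger, so one is always available. Any surplus triggers wait on the stack.

Suppose that the dead consist of one control type $X\ne h$ and possibly one data type $Y$, where $a(X,Y)=a(Y,X)=0$. No Lynx trigger then puts a counter on a type that has died, so Bob's ordering does not affect $e$. Each dead creature is replaced by a 2/2 that takes one damage, and its coefficient becomes 0. Every other coefficient changes by the corresponding coefficient of $\delta_X$, or of $\delta_X+\delta_Y$ if $Y$ also died.

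The first round takes $-s$ to $2x-q_{\rm init}$. We claim that $e=2y-q$ represents $U$ at label $q$ with register contents $y$. For an increment, the rounds are
$$2y-q\;\to\;2y+2r-q'\;\to\;2(y+r)-u.$$
For a test with $y_r>0$, they are
$$\begin{aligned}2y-q&\to 2y-r-q'\to 2(y-r)-q''-f\\&\to 2(y-r)-q^++(Z-q^0)\to 2(y-r)-u.\end{aligned}$$
For a test with $y_r=0$, they are
$$\begin{aligned}2y-q&\to 2y-r-q'\to 2y-q''+f+P\\&\to 2y-q^0+(P-q^+)\to 2y-w.\end{aligned}$$
The only simultaneous deaths are $\{q'',f\}$ in the second case and $\{q',r\}$ in the third. Both pairs satisfy the condition on $a$, and the claim follows.

In each of these rounds, every existing Frog receives one counter and then one damage. A new Frog has toughness at least 2 and survives its first round. So no Frog dies, and each instruction adds a Frog.

Eventually $h$ dies alone, with some number $i\ge1$ of **Last Laugh** triggers pending. It is replaced, and every other creature receives two counters. The next trigger kills nothing. If $i=1$, the stack is now empty. Otherwise a second trigger kills only $h$, and we are in the same situation with $i-1$ triggers pending. Hence the stack empties with all the Frogs alive. ∎

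### C. The Lock

Bob's *guard strategy* is as follows. He keeps his first hand and plays a Plains at the first opportunity each turn. He casts his three permanents as soon as he can, with a fixed order of preference, and always curses Alice. If his library is empty in his upkeep, he casts **Beacon of Immortality** on himself. He orders simultaneous triggers alphabetically by their text, and takes no other optional action.

A position is *locked* if the following hold. Alice has cast no spell and is cursed. Bob controls **Moat**, **Urza's Armor** and at least six Plains, and his Beacon is in his hand or library.

The next lemma covers deck $A$. It also covers any deck obtained from $A$ by changing the number of Wastes, using up to four Spellbooks, and replacing the anchors by any number of cards that she cannot cast or otherwise use.

**Lemma 3.** *For each $j$ there is a number $D(j)$, depending only on $j$ and the number of lands in Alice's deck, with the following property. From any locked position in which Bob has more than $D(j)$ life, Alice beats the guard strategy with probability at most $2^{-j}$.*

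*Proof.* Alice cannot attack or add counters to **Helix Pinnacle**. **Last Laugh** cannot damage Bob, and he never draws from an empty library. She can therefore win only through **Stronghold Discipline**.

She has two castable creature cards and cannot reuse them, so **Mirror March** triggers at most twice. The probability that either trigger wins more than $j$ flips is at most $2\cdot2^{-(j+1)}=2^{-j}$. It suffices to bound Bob's total loss of life in all other plays.

Let the *board* consist of the creatures with all their attributes and pending effects, Alice's other nonland permanents, and the stack. From the stack we omit the Beacon, anchor triggers, and **Storm King's Thunder** spells together with triggers that copy them. None of these affects a creature. The board is empty in a locked position.

Creatures have their printed abilities only while Bob controls them, and the tokens he creates have no abilities. He controls a Reanimator or Lynx only through **Twist Allegiance**, and hence only during Alice's turn. So the end-step ability of a Lynx never triggers, and all other Reanimator and Lynx triggers are ordered by Bob's fixed rule. Alice's damage triggers from **Last Laugh** are identical, so their order is immaterial. The board therefore evolves deterministically, except at the following *interventions*.

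1. Alice casts a spell other than **Storm King's Thunder**, chooses its targets, and orders the copying triggers that it sets off.
2. Such a spell, one of those triggers, a resulting copy, or a coin-flipping trigger of **Mirror March** resolves.
3. Alice puts the sacrifice trigger of **Last Laugh** on the stack.
4. A turn containing an intervention of the first kind reaches its end step or its cleanup step.

In a turn with no intervention of the first kind, the board does not change.

Form the tree of all sequences of interventions, with their choices and outcomes, that can occur from a locked position with at most $j$ winning flips per trigger. We do not record how many idle turns separate them.

Every branch is finite. Alice casts each spell at most once, or twice in the case of **Croaking Counterpart**, and each casting yields finitely many copies. The third kind of intervention happens at most once.

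We next show that every node has finitely many children. First consider the board at which the next intervention happens. Unless that intervention is the casting of **Artificial Evolution**, this board is determined: either the deterministic evolution brings the intervention about, or the stack must first become empty. If the evolution runs forever, there is no such intervention.

**Artificial Evolution** can be cast at other moments. But Alice has only one copy, and before she casts it no text has been edited. An unedited Reanimator triggers only when a Reanimator or a copy of one dies, and it creates a Zombie without abilities. Thus the deterministic evolution is then finite, and it offers only finitely many boards at which to cast the spell.

Now consider the choices at a given board. There are finitely many targets, creature types and orderings, and at most $j+1$ outcomes for **Mirror March**. The value of X for either **Storm King's Thunder** is at most the number of Alice's lands plus the largest number of creatures she has controlled so far. She gains creatures only at interventions, so this bound is determined by the node. Hence there are also only finitely many possible lists of copying triggers.

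By König's lemma the tree is finite. **Stronghold Discipline** and its copies resolve only at its nodes, and the node determines how much life Bob loses. Let $D(j)$ be the largest total loss along a branch. ∎

The proof does not give a way to compute $D(j)$, and we will not need one.

### D. Standoffs

We return to deck $A$. For $t\ge62$, a *$t$-standoff* is a position at the start of Bob's turn with the following properties.

1. Alice has cast no spell and has 20 life. She holds at most seven cards. At most seven of her other cards are outside her library, and these are Wastes.
2. Her library has been shuffled since the opening hands were kept.
3. Bob's library has been empty at some time, so it now contains at most the Beacon. He holds at most seven cards, his graveyard is empty, and he is not cursed.
4. Bob's life total lies between $2^{t-62}$ and $2^{t+5}$.

Both players can recognise a standoff from public information. Nobody can look into Alice's library, so by property 2 its order is uniformly random given everything that either player has seen. It contains at least 46 cards.

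In a standoff Bob controls at least 49 Plains, and Alice has no coloured mana. If he follows the guard strategy, he reaches a locked position on the same turn.

Define $p(x)=2^{-M(x)}/60!$. This number does not depend on $t$.

**Lemma 4.** *Suppose that $U$ halts on $x$ after at least $2^{t+50}$ instructions. Then from any $t$-standoff Alice can win with probability at least $p(x)$, whatever Bob does.*

*Proof.* Write $M=M(x)$. List 35 of her cards as $c_1,\dots,c_{35}$: first **Spellbook**, then her other thirteen spells, then the 21 lands other than Wastes. Each is in her hand or library. With probability at least $1/60!$, those in the library lie on top in this order. Assume that they do, and number her next turns from 1. By turn $i\le35$ she has obtained $c_1,\dots,c_i$. She plays as follows.

*Turns 1–35.* She casts **Spellbook** on turn 1, and so never discards. She plays $c_i$ on turn $i$ for $15\le i\le35$.

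*Turn 36.* She casts **Helix Pinnacle**, **Urza's Armor** and **Mirror March**.

*Turns 37–41.* On each turn she puts twenty counters on the Pinnacle, if she is able.

Bob cannot damage her, counter her spells or remove her cards. So she wins at the start of turn 42 unless he has cursed her. Assume that he has. The curse is permanent, and since he has only one copy, he is not cursed himself.

*Turn 42.* She casts the Reanimator, the Lynx and **Last Laugh**. With probability $2^{-M}$, **Mirror March** makes at least $M$ copies of the Lynx. Assume that it does. She casts **Storm King's Thunder** with $\mathrm X=M-1$, paying for X with **Gaea's Cradle**, and then casts **Croaking Counterpart**. She chooses the $M$ targets to obtain the tokens needed for the machine, making any surplus tokens Lynxes. The **Mirror March** copies are exiled at the end step, which does not trigger **Last Laugh**.

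*Turn 43.* She controls $M+2$ creatures, so the Cradle again pays for $\mathrm X=M-1$. She casts the second **Storm King's Thunder** and then **Artificial Evolution**, and makes all $M$ edits. She casts **Twist Allegiance**, which gives Bob the machine and restores its abilities. She then casts **Eviscerate** on the creature of type $s$. When the stack is empty, she casts **Stronghold Discipline**.

Apart from X, turns 42 and 43 cost 15 and 19 mana, with at most four mana of any one colour required. Her twenty coloured basic lands suffice, and her library lasts for all 43 turns.

By Lemma 2, either she has already won or Bob controls at least $2^{t+50}$ creatures while she controls none. Since the standoff he has drawn 43 cards, so he has cast the Beacon at most 44 times and has at most $2^{t+49}$ life. Alice wins. ∎

### E. Reaching a Standoff

We cannot assume that the guard strategy is optimal, since Bob may gain by taking mulligans or concealing cards. A weaker normal form is enough.

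Say that Alice is *idle* if she has cast no spell and her graveyard contains only Wastes. A strategy for Bob is *tidy* if he never discards, never casts the Beacon on Alice, never draws from an empty library, and never curses himself while Alice is idle.

The guard strategy is tidy. A hand of eight cards contains a Plains to play. Moreover, if Bob has never discarded and his library is empty in his upkeep, then he holds the Beacon and controls at least 49 Plains.

**Lemma 5.** *Bob has a tidy optimal strategy.*

*Proof.* Start with an optimal strategy $\tau$ from Lemma 1. Bob follows $\tau$ in an imaginary game with the same draws and the same actions by Alice. In the real game he copies his imaginary actions, except that he always casts the Beacon on himself, ignores imaginary discards, and plays a Plains in exactly these two cases:

- his imaginary self plays one and would otherwise control more Plains than he does;
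- he is about to pass priority with an empty stack in his second main phase while holding eight cards.

In the first case he holds a Plains, because both selves have drawn the same cards and he has discarded none. In the second he holds at least four. The cases cannot both occur in one turn: after the first he holds at most seven cards, and after the second he is strictly ahead in Plains. He therefore never needs to discard, and can cast every spell that his imaginary self casts. If the imaginary game ends first, he switches to the guard strategy.

Alice's view of the real game is a function of her view of the imaginary one, and none of her cards has any effect on Bob's lands. So any strategy for her in the real game can also be used against $\tau$. Bob's real life total is always at least his imaginary one, and Alice's is at most hers. Consequently, if she wins the real game, she wins the imaginary game no later. The new strategy is thus optimal.

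Two kinds of move remain to be removed. Bob may pass priority in his upkeep with both the stack and his library empty. Or he may cast **Overwhelming Splendor** on himself while Alice is idle. Both moves are public, and after either one Alice can win with probability 1.

In the first case she simply passes. In the second she can never be cursed. She waits for **Helix Pinnacle** and a Forest, casts nothing else, and adds a counter each turn. She never runs out of cards, since she holds at most seven of the eight anchors before each draw. She draws the two cards she needs almost surely, because each shuffle puts a given card of her library on top with probability at least $1/60$, and without shuffles she would draw through the library. Bob has no way to interfere.

Now let Bob switch to the guard strategy whenever he is about to make either move. Given a strategy $\sigma$ for Alice, let $\sigma'$ follow $\sigma$ until she sees such a move and then win as above. Then $\sigma$ does no better against the modified strategy than $\sigma'$ does against the unmodified one. The modified strategy is therefore optimal, and it is tidy. ∎

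Define $\gamma_t=(60!)^{-(2t+16)}$.

**Lemma 6.** *Let $t\ge62$. If Bob's strategy is tidy then, whatever Alice does, his $t$-th turn begins in a $t$-standoff with probability at least $\gamma_t$.*

*Proof.* Consider the event that, up to that turn:

- each of Alice's shuffles before the game puts seven Wastes on top, followed by the eight anchors;
- each of her later shuffles puts all anchors in her library on top;
- each of Bob's shuffles puts the Beacon at the bottom.

Each shuffle meets its requirement with conditional probability at least $1/60!$. While the requirements are met, each player shuffles at most $t+8$ times. So the event has probability at least $\gamma_t$.

On this event Alice starts with only Wastes, however she mulligans. Before each of her draws an anchor is in her library, and so an anchor is on top. She therefore draws only anchors and casts nothing. She must discard an anchor by the end of her ninth turn. Bob never changes her life total, so properties 1 and 2 hold. Neither player can lose or prolong a turn indefinitely.

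Bob's library starts with at most 60 cards, and the Beacon always returns to the bottom. It is therefore empty at some point by his 61st turn. Tidiness now gives property 3. He must cast the Beacon before each of his draws on turns $62,\dots,t-1$, and he casts it at most $t$ times in all. His life total lies between $20\cdot2^{t-62}$ and $20\cdot2^t$, which gives property 4. ∎

### F. Halting

*Proof of Theorem 1.* By Lemma 1 it remains to decide whether $U$ halts on $x$, given arbitrarily accurate approximations to $v=v(A,B)$. Write $p=p(x)$.

Apart from the random order of Alice's library, a $t$-standoff is specified by the locations of the cards and Bob's life total. We can list the finitely many arrangements that the definition allows. Let $b_{t,k}$ be the maximum, over these arrangements and over Alice's strategies, of the probability that she beats the guard strategy within $k$ further steps. This is a finite optimisation problem, so $b_{t,k}$ is a rational number computable from $t$ and $k$.

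Search for $t\ge62$ and $k$ such that
$$b_{t,k}<\frac p2\qquad\text{and}\qquad v-v_k<\frac{\gamma_t\,p}{2}.\tag{1}$$
Such a pair exists. Choose $j$ with $2^{-j}<p/2$, and then $t$ with $2^{t-62}>D(j)$. Lemma 3 gives the first inequality for every $k$, and Lemma 1 gives the second for large $k$. The inequalities are strict, so a dovetailed search using approximations to $v$ finds a pair.

We claim that if $U$ halts on $x$, then it does so in fewer than $2^{t+50}$ instructions. Suppose otherwise.

Let $\sigma_k$ be optimal for Alice in the $k$-step game, and let $\tau$ be a tidy optimal strategy for Bob in the full game. Let $F$ be the event that Bob's $t$-th turn begins in a $t$-standoff. As $F$ is public, we can define two more strategies:

- $\sigma'$ follows $\sigma_k$, but switches to the strategy of Lemma 4 if $F$ occurs;
- $\tau'$ follows $\tau$, but switches to the guard strategy if $F$ occurs.

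The pairs $(\sigma',\tau)$ and $(\sigma_k,\tau')$ give $F$ the same probability, which is at least $\gamma_t$ by Lemma 6. Outside $F$ they produce the same distribution of plays, and a win within $k$ steps is in particular a win. Given $F$, Alice wins under the first pair with probability at least $p$. Given $F$, she wins within $k$ steps under the second pair with probability at most $b_{t,k}$.

Since $W(\sigma',\tau)\le v$ and $W_k(\sigma_k,\tau')\ge v_k$, we obtain
$$v-v_k\;\ge\;W(\sigma',\tau)-W_k(\sigma_k,\tau')\;\ge\;\gamma_t\,(p-b_{t,k})\;>\;\frac{\gamma_t\,p}{2}.$$
This contradicts (1) and proves the claim. Running $U$ for $2^{t+50}$ instructions therefore decides whether it halts on $x$. ∎

### G. Larger Decks

For Theorem 2 we replace the two random numbers by numbers written in the decklist. We use **Hare Apparent**, a creature costing 1W of which a deck may contain any number. Alice cannot cast it.

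Let $A_{n,m}$ be obtained from $A$ by removing the anchors and Wastes, and adding three more Spellbooks, $n$ Wastes and $m$ Hares. It has $N=38+n+m$ cards.

**Lemma 7.** *For each fixed $n$, we have $v(A_{n,m},B)\to0$ as $m\to\infty$.*

*Proof.* Bob uses the guard strategy. Fix $j$, take $D(j)$ from Lemma 3 for a deck with $21+n$ lands, and choose $t>54$ with $20\cdot2^{t-54}>D(j)$. This choice does not depend on $m$.

Alice shuffles at most eight times. With probability at least $1-8(t+7)(38+n)/m$, each of these shuffles puts only Hares in the top $t+7$ places. She then casts nothing in her first $t$ turns. Bob has drawn his deck and cast his permanents by turn 53, and he casts the Beacon on every later turn. His $t$-th turn thus begins in a locked position with $20\cdot2^{t-54}$ life.

Lemma 3 gives $\limsup_m v(A_{n,m},B)\le2^{-j}$, and $j$ was arbitrary. ∎

**Lemma 8.** *Let $n=M(x)$ and $m\ge400(38+n)$. If $U$ halts on $x$ after at least $2^{N+5}$ instructions, then $v(A_{n,m},B)\ge0.9$.*

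*Proof.* Alice keeps her first hand, plays each land when she draws it, casts her first **Spellbook** at once, and discards only Hares. We exclude two events.

- One of the first seven or last eight cards of her deck is not a Hare. This has probability at most $15/400$.
- Eight of her other thirteen spells precede all four Spellbooks. This has probability $\binom{13}{8}/\binom{17}{8}=9/170$.

These probabilities sum to less than $0.1$. Outside these events, she has a Hare whenever she must discard. When eight cards remain in her library, she controls all her lands and holds the thirteen spells.

She now follows turns 36–43 of the proof of Lemma 4, omitting **Mirror March** and paying for X with her $n$ Wastes. Bob casts the Beacon at most $N$ times, so he has fewer than $2^{N+5}$ life. She wins by **Helix Pinnacle** if he does not curse her in time, and otherwise by Lemma 2 and **Stronghold Discipline**. ∎

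*Proof of Theorem 2.* Suppose that such an algorithm exists. Given $x$, put $n=M(x)$ and run the algorithm in parallel on the decks $A_{n,m}$ with $m\ge400(38+n)$. By Lemma 7 it rejects one of them, say one with $N$ cards. That deck has win rate below $0.9$. By Lemma 8, if $U$ halts on $x$ then it does so in fewer than $2^{N+5}$ instructions. We could therefore decide the Halting Problem, a contradiction. ∎

## V. Discussion

### A. Consequences for Computational Theories of Games

Hardness results for games usually concern an infinite family of boards, since a single yes-or-no question cannot be undecidable. A win rate can hold infinitely many answers. In our matchup, chance generates the instances and optimal play records their answers in the digits of one number.

**Corollary 1.** *Let $v$ be the win rate in Theorem 1.*

1. *The number $v$ is transcendental.*
2. *There is no computable function $g$ such that, for every $j$, Alice can guarantee a win within $g(j)$ steps with probability at least $v-2^{-j}$.*
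3. *For every computably axiomatised, arithmetically sound theory, there is a rational $q>v$ such that the theory does not prove $v<q$.*

*Proof.* Algebraic numbers are computable. A function $g$ as in the second statement would give $0\le v-v_{g(j)}\le2^{-j}$, and so would compute $v$. If the third statement failed, we could enumerate upper bounds converging to $v$. Together with the lower bounds $v_k$, these would compute $v$. ∎

Our argument uses approximation from below, and so depends on scoring a draw in the same way as a loss for Alice. It also makes no claim that either deck is a good choice. We leave both points open.

**Open Problem 1.** Is there a matchup with uncomputable value when a draw is worth half a win?

**Open Problem 2.** Is the win rate computable when each player first chooses a 60-card Legacy deck optimally?

### B. Real-world Playability and Legality

The decks of Theorem 1 can be assembled and shuffled like any others, and they need no sideboard. Fixing the starting player is only a convenience. Let $v'$ be Alice's win rate when Bob starts. If the winner of a coin toss chooses who starts, her win rate is $(v+v')/2$. The proof of Lemma 1 applies to $v'$ as well, so both summands can be approximated from below. Their sum therefore computes each of them, and Theorem 1 holds for this win rate too.

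The decks of Theorem 2 respect the rules of deck construction, which set no maximum size. A tournament also requires players to be able to shuffle their decks, and these decks would fail that test. This is unavoidable, since a size limit leaves only finitely many matchups.

We have not modelled round clocks or tournament policy on slow play and loops. Any fixed limit on the number of steps makes the win rate rational. The events used in the proof of Theorem 1 are also extremely rare, so that theorem does not obstruct estimating this one matchup to the nearest percentage point.

## VI. Conclusion

We have given two legal 60-card decks whose win rate, with no time limit and with draws not counted as wins, is Turing equivalent to the Halting Problem. Under the same conventions, the win rate of a deck of unrestricted size cannot be computed even roughly from its list. The undecidability found by Churchill, Biderman and Herrick in prepared positions is thus already present when two competing players shuffle their decks.
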